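# A simple proof of the 2-approximation for the minimum knapsack problem with a forcing graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takazawa and Mizuno [12] obtained a 2-approximation for the minimum knapsack problem with a forcing graph and nonnegative data. Their proof uses the dual of a linear program with exponentially many knapsack-cover inequalities. We show that neither duality nor these inequalities are needed. One pass over the edges lowers the costs until the items of cost zero form a vertex cover. The classical greedy scan then handles the knapsack constraint without looking at the graph. The analysis consists of one counting step and one exchange step, and the running time is $O(|E|+n\log n)$ for $n$ items and edge set $E$. The same argument gives their ratio $\Delta_2$ for covering 0-1 programs, where $\Delta_2\ge2$ is the second largest number of nonzero coefficients in a row. We also prove both ratios for their original algorithms without linear programming.

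**keywords:** Approximation algorithms, Minimum knapsack problem, Forcing graph, Local ratio, Covering integer program

## 1 Introduction

An $\alpha$-approximation algorithm for a minimization problem finds, in polynomial time, a feasible solution costing at most $\alpha$ times the optimum. For a vector $u$ and a set $X$ of indices, we write $u(X)=\sum_{j\in X}u_j$. The minimum knapsack problem with a forcing graph $G=(V,E)$ is

$$
\text{MKPFG}\ \left|\ \begin{array}{ll}
\min & c(X)\\
\text{s.t.} & a(X)\ge b,\\
& X\cap\{i,j\}\ne\emptyset,\quad \forall\{i,j\}\in E,\\
& X\subseteq V=\{1,\dots,n\}.
\end{array}\right. \tag{1}
$$

Throughout, $a_j,c_j\ge0$ and $0<b\le a(V)$. We put $V'=\{j\in V\mid a_j>0\}$. The edge constraints say that $X$ is a vertex cover of $G$, so no constant ratio below 2 is achievable under the unique games conjecture [10].

Takazawa and Mizuno [12] gave a 2-approximation algorithm for (1) with running time $O(|E|+|V'|^2)$ after initialization. It extends the primal-dual algorithm of Carnes and Shmoys [5] for the case $E=\emptyset$. The proof strengthens the LP relaxation by the knapsack-cover inequalities of Carr et al. [6], builds a dual solution, and verifies relaxed complementary slackness. Dey et al. [8] later treated the same problem under the name vertex cover knapsack, again by a primal-dual method on a strengthened LP.

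In this paper, we observe that the graph and the knapsack constraint can be treated separately. The union of a 2-approximate vertex cover and a 2-approximate knapsack solution has only an evident bound of 4. However, if the knapsack problem is solved with the costs *left over* by the vertex cover algorithm, the two solutions are charged to disjoint parts of the optimal cost, and the ratio stays 2. A greedy scan is then enough for the knapsack part. Section 2 gives the complete proof.

The two ingredients are classical. The edge step and the principle of splitting the cost are due to Bar-Yehuda and Even [2, 3]. The scan is the heuristic of Gens and Levner [9], whose ratio 2 is proved by Csirik et al. [7]. Our contribution is to combine them for (1), which removes the LP machinery and lowers the running time. We prove everything that we use.

In Section 3, we extend the argument to covering integer programs with 0-1 variables. Theorems 2.1 and 3.1 of [12] are worded as statements about two particular algorithms, so in Section 4 we also prove them in that exact form.

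## 2 The Algorithm and Its Analysis

The algorithm keeps a vector $\bar c$ of reduced costs, which changes only in Step 1.

**Algorithm A**

**Step 0:** Set $\bar c=c$.

**Step 1:** Go through the edges once, in any order. At the edge $\{i,j\}$, subtract $\delta=\min\{\bar c_i,\bar c_j\}$ from both $\bar c_i$ and $\bar c_j$. At the end, let $Z=\{j\in V\mid \bar c_j=0\}$.

**Step 2:** Set $P=\emptyset$ and scan $V'$ once, in nondecreasing order of $\bar c_j/a_j$. If $a(P)+a_j<b$, add $j$ to $P$. Otherwise *reject* $j$: leave $P$ unchanged and record $P\cup\{j\}$ as a *candidate*.

**Step 3:** Output $Z\cup K$, where $K$ is a candidate minimizing $\bar c(K)$.

Let $u=c-\bar c$ be the part of the cost removed in Step 1. The first lemma deals with $u$, and the second with $\bar c$.

**Lemma 2.1.** *After Step 1, $\bar c\ge0$ and $Z$ is a vertex cover. Moreover, $u(X)\le2u(O)$ for every $X\subseteq V$ and every vertex cover $O$.*

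*Proof.* Processing an edge keeps $\bar c\ge0$ and leaves one of its ends with reduced cost zero for good. It adds at most $2\delta$ to $u(X)$ and at least $\delta$ to $u(O)$. □

**Lemma 2.2.** *Let $\bar c\ge0$ and $a(O)\ge b$. Then Step 2 records a candidate whose reduced cost is at most $2\bar c(O)$.*

*Proof.* Since $a(P)<b\le a(O)$ at all times, some item of $O$ is rejected. Let $k$ be the first such item, consider $P$ at that moment, and put $\lambda=\bar c_k/a_k$.

Every $j\in P$ was scanned before $k$, so $\bar c_j\le\lambda a_j$. No $j\in O\setminus P$ was scanned before $k$, so these items satisfy $\bar c_j\ge\lambda a_j$ (trivially so if $a_j=0$). Using $a(P)<a(O)$ in the middle, we get

$$
\bar c(P\setminus O)\le\lambda\,a(P\setminus O)\le\lambda\,a(O\setminus P)\le\bar c(O\setminus P).
$$

Thus $\bar c(P)\le\bar c(O)$. Also $\bar c_k\le\bar c(O)$, because $k\in O$. Hence the candidate $P\cup\{k\}$ has the required cost. □

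Adding the two bounds gives the main theorem.

**Theorem 2.1.** *Algorithm A is a 2-approximation algorithm for MKPFG (1). It runs in time $O(n+|E|+|V'|\log|V'|)$.*

*Proof.* Let $O$ be optimal. A candidate exists by Lemma 2.2. The output $X=Z\cup K$ is feasible, since $Z$ is a vertex cover and $a(K)\ge b$. As $\bar c$ vanishes on $Z$,

$$
c(X)=u(X)+\bar c(K)\le2u(O)+2\bar c(O)=2c(O). \tag{2}
$$

In the scan, we maintain $a(P)$ and $\bar c(P)$ and store each candidate by its rejected item and its cost. Then everything except the sorting of $V'$ takes $O(n+|E|)$ time. □

## 3 Extension to Covering Integer Programs with 0-1 Variables

We now consider

$$
\text{CIP}\ \left|\ \begin{array}{ll}
\min & c(X)\\
\text{s.t.} & a_i(X)\ge b_i,\quad i=1,\dots,m,\\
& X\subseteq N=\{1,\dots,n\},
\end{array}\right. \tag{3}
$$

where $a_i=(a_{ij})_{j\in N}$, all data are nonnegative, and $N$ is feasible. Row $i$ is given as the list of its $\Delta_i$ nonzero coefficients. As in [12], we assume $\Delta_1\ge\dots\ge\Delta_m$ and $\Delta_2\ge2$.

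Rows $2,\dots,m$ take the place of the edges. The subtraction that we use for them is a case of the covering step of Koufogiannakis and Young [11]. Here $Z$ always denotes the current set $\{j\in N\mid\bar c_j=0\}$, and again $u=c-\bar c$.

**Algorithm B**

**Step 0:** Set $\bar c=c$.

**Step 1:** For $i=2,\dots,m$, repeat the following while $a_i(Z)<b_i$. Let $U=\{j\notin Z\mid a_{ij}>0\}$, and subtract $\delta=\min_{j\in U}\bar c_j$ from $\bar c_j$ for every $j\in U$.

**Step 2:** If $b_1=0$, let $K=\emptyset$. Otherwise find $K$ as in Steps 2 and 3 of Algorithm A, with $a=a_1$ and $b=b_1$. Output $Z\cup K$.

**Lemma 3.1.** *Step 1 ends after at most $n$ repetitions in total, with $\bar c\ge0$ and with $Z$ satisfying rows $2,\dots,m$. Moreover, $u(X)\le\Delta_2u(O)$ for every $X\subseteq N$ and every feasible $O$.*

*Proof.* In each repetition $a_i(O)\ge b_i>a_i(Z)$, so $O$ contains an item of $U$. In particular, $U\neq\emptyset$. The subtraction keeps $\bar c\ge0$ and strictly enlarges $Z$. It adds at most $|U|\delta\le\Delta_2\delta$ to $u(X)$ and at least $\delta$ to $u(O)$. □

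**Theorem 3.1.** *Algorithm B is a $\Delta_2$-approximation algorithm for CIP (3) with $\Delta_2\ge2$. It runs in time $O(\Delta_2(m+n)+\Delta_1\log\Delta_1)$.*

*Proof.* The output $X=Z\cup K$ is feasible, since $K$ satisfies row 1 and $Z$ satisfies the others. For an optimal $O$, Lemmas 3.1 and 2.2 give

$$
c(X)=u(X)+\bar c(K)\le\Delta_2u(O)+2\bar c(O)\le\Delta_2c(O).
$$

Step 1 makes at most $m+n$ tests and $n$ repetitions, each in time $O(\Delta_2)$. Step 2 sorts and scans $\Delta_1$ items. □

Since $\Delta_2\le\Delta_1\le n$, this running time is within the bound $O(\Delta_1(m+n))$ of [12].

## 4 The Algorithms of Takazawa and Mizuno

The original algorithms can also be analyzed by following the reduced costs. The proof below is independent of Sections 2 and 3. It keeps the estimate on the last item from [5, 12] and puts it in local-ratio form (see [4] for the general correspondence, and [1] for an earlier use of truncated weights).

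Without its dual variables, Algorithm 2 of [12] reads as follows.

**Algorithm TM**

**Step 0:** Set $S=\emptyset$ and $\bar c=c$.

**Step 1:** For $i=m,m-1,\dots,1$, repeat the following while $d=b_i-a_i(S)$ is positive. Put $w_j=\min\{a_{ij},d\}$ for $j\notin S$, and $w_j=0$ for $j\in S$. Among the items with $w_s>0$, choose $s$ minimizing $y=\bar c_s/w_s$. Subtract $yw$ from $\bar c$ and add $s$ to $S$.

**Step 2:** Output $T=S$.

Algorithm 1 of [12] is the same procedure, with the knapsack constraint as row 1 and the edges, in any order, as the other rows. Let $\Delta=2$ for MKPFG and $\Delta=\Delta_2$ for CIP. In both cases $\Delta\ge2$, and every row other than row 1 has at most $\Delta$ nonzero coefficients.

Because $N$ is feasible, an item $s$ always exists. So the algorithm stops with a feasible $T$ after at most $n$ iterations. The choice of $y$ keeps $\bar c\ge0$ and $y\ge0$, and it keeps $\bar c=0$ on $S$.

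**Lemma 4.1.** *In every iteration, $w(T)\le\Delta d\le\Delta w(O)$ for every feasible $O$.*

*Proof.* Either some item of $O\setminus S$ has $w_j=d$, or $w(O)=a_i(O\setminus S)\ge d$. This proves the second inequality.

For $i\ge2$, the vector $w$ has at most $\Delta$ nonzero entries, each at most $d$, which gives the first inequality. For $i=1$, let $\ell$ be the last item added to $T$. Row 1 is treated last, so $T\setminus\{\ell\}$ violates it. This set also contains $S$. Therefore

$$
w(T)\le a_1(T\setminus\{\ell\})-a_1(S)+w_\ell<d+d\le\Delta d. \qquad\square
$$

**Theorem 4.1** (Takazawa and Mizuno [12]). *Algorithm TM is a 2-approximation algorithm for MKPFG (1), and a $\Delta_2$-approximation algorithm for CIP (3) with $\Delta_2\ge2$. After initialization, its running times are $O(|E|+|V'|^2)$ and $O(\Delta_1(m+n))$, respectively.*

*Proof.* The final vector $\bar c=c-\sum yw$, with the sum taken over all iterations, is nonnegative and vanishes on $T$. Hence, for an optimal $O$,

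$$
c(T)=\sum y\,w(T)\le\Delta\sum y\,w(O)\le\Delta\,c(O). \tag{4}
$$

For CIP, each of the at most $m+n$ tests and $n$ iterations takes $O(\Delta_1)$ time. For MKPFG, each edge takes $O(1)$ time, and the knapsack row needs at most $|V'|$ iterations of $O(|V'|)$ time each. □

The only property of $O$ used in (4) is $w(O)\ge d$. Each inequality $w^{\mathsf T}x\ge d$ is a constraint of the LP relaxations in [12], so the same computation also bounds $c(T)$ by $\Delta$ times the LP optimum.

## 5 Conclusion

We proved the 2-approximation for the minimum knapsack problem with a forcing graph from two elementary lemmas, one on the edges and one on the knapsack constraint. They meet only in the sum (2). That sum also explains why the graph does not increase the ratio: any $\alpha$-approximation algorithm for the minimum knapsack problem, run on the reduced costs, gives the ratio $\max\{2,\alpha\}$ for MKPFG. The same separation gives the ratio $\Delta_2$ for covering 0-1 programs with $\Delta_2\ge2$. The guarantees of the original algorithms follow from the single chain of inequalities (4).

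## References

[1] R. Bar-Yehuda: Using homogeneous weights for approximating the partial cover problem, *Journal of Algorithms*, **39** (2001), 137–144.

[2] R. Bar-Yehuda and S. Even: A linear-time approximation algorithm for the weighted vertex cover problem, *Journal of Algorithms*, **2** (1981), 198–203.

[3] R. Bar-Yehuda and S. Even: A local-ratio theorem for approximating the weighted vertex cover problem, *Annals of Discrete Mathematics*, **25** (1985), 27–46.

[4] R. Bar-Yehuda and D. Rawitz: On the equivalence between the primal-dual schema and the local ratio technique, *SIAM Journal on Discrete Mathematics*, **19** (2005), 762–797.

[5] T. Carnes and D. Shmoys: Primal-dual schema for capacitated covering problems, *Mathematical Programming*, **153** (2015), 289–308.

[6] R. D. Carr, L. Fleischer, V. J. Leung, and C. A. Phillips: Strengthening integrality gaps for capacitated network design and covering problems, *Proceedings of the 11th Annual ACM-SIAM Symposium on Discrete Algorithms* (2000), 106–115.

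[7] J. Csirik, J. B. G. Frenk, M. Labbé, and S. Zhang: Heuristics for the 0-1 min-knapsack problem, *Acta Cybernetica*, **10** (1991), 15–20.

[8] P. Dey, A. Hota, S. Kolay, and S. Singh: Knapsack with vertex cover, set cover, and hitting set, arXiv:2406.01057 (2024).

[9] G. Gens and E. Levner: Computational complexity of approximation algorithms for combinatorial problems, *Mathematical Foundations of Computer Science, Lecture Notes in Computer Science*, **74** (Springer, 1979), 292–300.

[10] S. Khot and O. Regev: Vertex cover might be hard to approximate to within $2-\epsilon$, *Journal of Computer and System Sciences*, **74** (2008), 335–349.

[11] C. Koufogiannakis and N. E. Young: Greedy $\Delta$-approximation algorithm for covering with arbitrary constraints and submodular cost, *Algorithmica*, **66** (2013), 113–152.

[12] Y. Takazawa and S. Mizuno: A 2-approximation algorithm for the minimum knapsack problem with a forcing graph, *Journal of the Operations Research Society of Japan*, **60** (2017), 15–23. Theorem and algorithm numbers refer to the preprint of June 2016.
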